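# The Sample Complexity of Unconfusing Multiclass Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples are needed to learn a multiclass linear classifier when the labels are corrupted by a known confusion matrix $C$. We introduce a quantity $\Phi$, defined by a convex program in $C$, the dimension and the margin. For every $C$, reaching risk $\varepsilon$ takes $\tilde\Omega(\Phi/\varepsilon)$ examples. This is tight up to logarithmic factors whenever $C$ becomes diagonally dominant after merging classes into groups of bounded size, even if $C$ is singular. It follows that the distances between the columns of $C$ do not determine the sample complexity. With $Q$ classes, poor conditioning alone can multiply it by $Q$, whatever the computing power of the learner.

## 1 Introduction

**Context.** Louche and Ralaivola [8] introduced UMA, an algorithm that learns a $Q$-class linear classifier with margin $\theta$ in $\mathbb R^d$ from noisy labels. It undoes the noise by inverting the confusion matrix $C$. They leave two questions open. What weaker or more quantitative condition on $C$, perhaps one involving its condition number, governs learning? And how far can their sample bound be tightened with multiclass tools such as the Natarajan dimension?

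Let $h$ be the smallest Hellinger distance between two columns of $C$. Standard tools now give an upper bound $\tilde O(dQ/(h^2\varepsilon))$ and, for small margins, a lower bound $\Omega((dQ+d/h^2)/\varepsilon)$. Neither involves $C^{-1}$, which suggests that conditioning matters only for computation. However, the two bounds may differ by a factor $Q$. We show that conditioning decides where the truth lies between them.

*Example 1.* Suppose that every class is labelled correctly except class 2, which is reported as class 1 with probability $1-\eta$. If class 2 otherwise receives its own label, the sample complexity is $\tilde\Theta(d(Q+1/\eta)/\varepsilon)$. If it otherwise receives a uniformly random label, the sample complexity is $\tilde\Theta(dQ/(\eta\varepsilon))$. Both matrices are invertible, and all their pairwise column distances agree up to constant factors. In the second case, the learner cannot tell whether a stray label $r$ is noise on class 2 or comes from a small unseen part of class $r$.

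**Contributions.** We turn this ambiguity into a quantity $\Phi=\Phi(C,d,\theta)$ and prove three results.

1. For every $C$, every learner needs $\tilde\Omega(\Phi/\varepsilon)$ examples, under mild conditions on $d$ and $\theta$.
2. Suppose the classes form groups of size at most $k$, and each label stays in its group with probability at least $2/3$. Then $\tilde O(k\Phi/\varepsilon)$ examples suffice. The noise is otherwise arbitrary.
3. For every invertible $C$, $\tilde O(d\sum_p\kappa_p^2/\varepsilon)$ examples suffice, where $\kappa_p$ is the range of row $p$ of $C^{-1}$. This bound is attained on a family whose column distances stay fixed, up to constants, while its condition number grows.

**Related Work.** Rates of order $1/\varepsilon$ under bounded noise are due to Massart and Nédélec [9]. Their multiclass form is recorded in [6], and the Natarajan dimension of linear classifiers, of order $dQ$, is computed in [3]. Wu, Grama and Szpankowski [12] show that the smallest Hellinger distance governs the worst case over finite classes. Van Rooyen and Williamson [11] give upper bounds through an inverse of $C$ and lower bounds through its contraction coefficient. To our knowledge, no earlier result closes the gap above, even for Example 1. The statistical query bounds of [4, 6] concern efficient learners, whereas ours hold for all learners.

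Our proofs borrow several ideas. Testing between contaminated hypotheses goes back to Huber [7]. Hiding a moment-matched law along a random direction is due to Diakonikolas, Kane and Stewart [5]. Chebyshev moment matching in Poisson models was used by Wu and Yang [13]. The lower bound ends with Assouad's method [14]. The upper bounds combine an information ratio, as in Russo and Van Roy [10], with the minimax theorem, as in [1].

**Organization of the paper.** Section 2 states the problem. Section 3 defines $\Phi$ and proves the bounds. Section 4 works out examples. Two lemmas on moment matching are proved in Appendix A.

## 2 Setting and Problem

### 2.1 Linear Concepts and Confusion Noise

The classes are $\mathcal Q=\{1,\dots,Q\}$ with $Q\ge2$. We write $\Delta$ for the set of probability vectors on $\mathcal Q$ and $e_1,\dots,e_Q$ for its vertices. Instances are drawn from an unknown distribution $\mathcal D$ on the unit sphere of $\mathbb R^d$, and $t(x)$ is the true class of $x$. Fix $\theta\in(0,1]$. We keep the first two assumptions of [8].

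**Assumption 1 (Margin).** There is $W=[w_1\cdots w_Q]$ with $\|W\|_F=1$ such that, almost surely, $\langle w_{t(X)}-w_r,X\rangle>\theta$ for all $r\ne t(X)$.

**Assumption 2 (Noise).** Given $X$, the observed label $Y$ has law $c_{t(X)}$, where $c_1,\dots,c_Q\in\Delta$ are the columns of a known matrix $C$.

In place of invertibility we only ask that the columns be distinct, without which learning is impossible. When $C$ is invertible, $\varphi_p$ denotes row $p$ of $C^{-1}$ and $\kappa_p=\max_y\varphi_p(y)-\min_y\varphi_p(y)\ge1$.

**Definition 1.** The matrix $C$ is *$k$-dominant* if $\mathcal Q$ can be partitioned into groups of size at most $k$ so that $\sum_{y\in g}C_{yp}\ge2/3$ for every group $g$ and every $p\in g$.

For $k=1$ this is a form of the diagonal dominance discussed in [8]. For $k=2$ the matrix may already be singular. Every matrix is $Q$-dominant.

### 2.2 Problem: The Number of Examples for a Given Matrix

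A learner maps $n$ independent copies of $(X,Y)$ to a classifier $f$, whose risk is $\mathbb P(f(X)\ne t(X))$. The learner may be randomized, and $f$ need not be linear. Let $n^*=n^*(C,d,\theta,\varepsilon)$ be the least $n$ for which some learner has expected risk at most $\varepsilon$ for all $(\mathcal D,t)$ satisfying Assumption 1. Our goal is to determine $n^*$. A tilde in asymptotic notation hides powers of $\ln(dQ\Phi/\varepsilon)$.

## 3 Decoys and the Sample Complexity

### 3.1 A Brief Reminder on Distances and Counting

Let $H^2(a,a')=\sum_y(\sqrt{a_y}-\sqrt{a'_y})^2$. Then $H$ is a metric, $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$, and $H^2\le\mathrm{KL}\le\chi^2$. Put $h_p=\min_{q\ne p}H(c_p,c_q)$ and $h=\min_ph_p$.

Let $S$ be a discrete random variable, $S'$ an independent copy, $\pi$ the law of $Y$, and $\pi_s$ its law given $S=s$. Then

$$\mathbb E\,H^2(\pi_S,\pi_{S'})\le2\,\mathbb E\,H^2(\pi_S,\pi)\le2I(S;Y),\tag{1}$$

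because the left side is twice the variance of the vector $\sqrt{\pi_S}$. We also use three standard facts.

- **(F1)** Poisson processes with intensities $\mu,\mu'$ satisfy $\mathrm{TV}^2\le\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.
- **(F2)** On a correctly labelled sequence of unit vectors with margin $\theta$ as in Assumption 1, the multiclass Perceptron makes at most $2/\theta^2$ mistakes [2].
- **(F3)** A family of $N$ linear forms on $\mathbb R^D$ has at most $(2N+1)^D$ sign patterns in $\{-,0,+\}^N$.

### 3.2 Main Result and High Level Justification

**Definition 2.** A *decoy* is a tuple $(p,q,u,v)$ with $p\ne q$ in $\mathcal Q$, $u,v\in\Delta$, and $u_p,v_q\ge1/2$. Its *load* is the vector $\ell\in\mathbb R_+^Q$ with entries

$$\ell_r=H^2(Cu,Cv)\,\mathbf 1\{r=p\}+u_r\mathbf 1\{r\ne p\}+v_r\mathbf 1\{r\ne q\}.$$

Let $\mathcal K$ be the convex hull of all loads, which is compact. Define

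$$\|\ell\|_*=\max\Big\{\frac{\|\ell\|_\infty}{d},\ \theta^2\|\ell\|_1\Big\},\qquad\frac1\Phi=\min_{\ell\in\mathcal K}\|\ell\|_*.$$

A decoy compares a region of class $p$ with a region of class $q$, each contaminated by other classes. Its load is the number of degrees of freedom that each class spends, per example, to keep the two alike. Each class has $d$ degrees of freedom, and the margin allows $\theta^{-2}$ in total. Thus $\Phi$ is the number of examples for which the ambiguity can be maintained.

**Theorem 1 (Lower bound).** *There is an absolute constant $c$ such that the following holds for every $C$. Let $K=c\ln^{13}(dQ+\Phi)$. If $d\ge K$, $\theta^{-2}\ge KQ$ and $\varepsilon\le1/50$, then*

$$n^*\ge\frac{\Phi}{12K\varepsilon}.$$

The condition on $\theta$ is mild, since under Assumption 1 only $O(\theta^{-2})$ classes can occur at all.

**Theorem 2 (Upper bounds).** *For every $n$, there is a learner using at most $n$ examples whose expected risk is at most $B\ln(nQ^2+1)/n$, where*

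*(i) $B=1632\,k\Phi$ if $C$ is $k$-dominant;*

*(ii) $B=32\,d\,(1+\log_2Q)\sum_p\kappa_p^2$ if $C$ is invertible.*

Under the conditions of Theorem 1, every $O(1)$-dominant matrix therefore has

$$n^*=\tilde\Theta(\Phi/\varepsilon).$$

The obstacle to Theorem 1 is that a linear classifier cannot scatter class $r$ evenly through class $p$. The points of class $r$ lie beyond a hyperplane, so they are correlated, and a learner could add up this evidence over all $Q$ classes. We cancel the correlation with extra points of class $r$, arranged so that what remains is the same under both hypotheses.

For Theorem 2, we use the fact that the best-scoring class within a set $A$ depends on only $d|A|$ parameters. This limits what the labels can reveal about it, for all sets $A$ at once.

We first relate $\Phi$ to familiar parameters. Write $b(A)=\min\{d|A|,\theta^{-2}\}$.

**Proposition 1.** *We have*

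$$\max\Big\{\frac{b(\mathcal Q)}2,\ \frac{\min\{d,\theta^{-2}\}}{h^2}\Big\}\le\Phi\le\frac{6\,b(\mathcal Q)}{h^2}.$$

*If $\theta^{-2}\ge dQ$, then $\Phi\ge d\sum_ph_p^{-2}$. If $C$ is invertible, then $\Phi\le16\,d\sum_p\kappa_p^2$.*

*Proof.* If $c_q$ is the column nearest to $c_p$, the decoy $(p,q,e_p,e_q)$ has load $h_p^2e_p$, and $h_p^2\le2$. The three lower bounds follow by averaging these loads uniformly, by taking the smallest one, and by averaging with weights proportional to $h_p^{-2}$.

Since $H^2(c_p,Cu)\le2(1-u_p)$, the triangle inequality shows that every decoy satisfies

$$\|\ell\|_1\ge H^2(c_p,c_q)/6.\tag{2}$$

As $\|\ell\|_*\ge\|\ell\|_1/b(\mathcal Q)$, the first upper bound follows.

For any $\lambda\in\mathbb R_+^Q$, Hölder's inequality gives

$$\langle\lambda,\ell\rangle\ge1\text{ for every load }\ell\quad\Longrightarrow\quad\Phi\le d\|\lambda\|_1.\tag{3}$$

If $C$ is invertible, then $u_p-v_p=\langle\varphi_p,Cu-Cv\rangle\le\kappa_pH(Cu,Cv)$. So either $v_p\ge1/4$ or $H^2(Cu,Cv)\ge1/(16\kappa_p^2)$. Hence (3) applies with $\lambda_p=16\kappa_p^2$. ∎

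### 3.3 Linear Classifiers Can Implement Decoys

This section proves Theorem 1. It relies on two lemmas, proved in Appendix A.

**Lemma 1.** *For every integer $L\ge1$ and every $z_0>0$, there is a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $[z_0,z_0(L^2+1)]$ such that $\int P\,d\sigma=P(0)$ for all polynomials $P$ of degree at most $L$. Its negative part $\sigma_-$ has mass at most $3/2$.*

**Lemma 2.** *Let $N\le L$ and $\sqrt D\ge2LZ^2$. For $i\le N$, let $\alpha_i,\alpha_i'$ be probability measures on $[0,Z]$ with the same moments up to order $L$. Draw one uniform $\zeta\in\{\pm D^{-1/2}\}^D$, independent $z_i\sim\alpha_i$, and then independent $\xi_i\sim\mathcal N(z_i\zeta,I_D)$. Replacing every $\alpha_i$ by $\alpha_i'$ changes the law of $(\xi_1,\dots,\xi_N)$ by at most $2^{-L/2}$ in total variation.*

**Parameters.** Let $L=\lceil c_1\ln(dQ+\Phi)\rceil$ for a large absolute constant $c_1$. Put

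$$\omega=\sqrt L,\qquad Z=14\omega(L^2+1),\qquad D=\lceil4L^2Z^4\rceil=O(L^{12}).$$

Choose $c$ so that $K\ge2\cdot10^6DL$. Take $\sigma$ from Lemma 1 with $z_0=14\omega$. Fix unit vectors $a_1,\dots,a_Q\in\mathbb R^D$ whose pairwise inner products are at most $1/100$ in absolute value. Normalized random sign vectors have this property with positive probability.

Let $M=\Phi/K$. By Proposition 1, $M\ge Q/2\ge1$. Fix an integer $n\ge2M$.

By Definition 2, there are finitely many decoys, with loads $\ell^j$, and weights $m_j>0$ such that

$$\sum_jm_j=\Phi,\qquad\bar\ell:=\sum_jm_j\ell^j\quad\text{satisfies}\quad\|\bar\ell\|_\infty\le d,\quad\|\bar\ell\|_1\le\theta^{-2}.$$

Let $G_r$ be the least power of two that is at least $\max\{1,400\bar\ell_r/K\}$, and let $G=\max_rG_r$. Then

$$G\le\max\{1,800d/K\},\qquad\sum_rG_r\le Q+\frac{800}{K\theta^2}\le\frac{801}{K\theta^2}.\tag{4}$$

**Keys and cells.** A *key* is a pair $(r,i)$ with $0\le i<G_r$. It carries a uniform bit $\beta_{r,i}\in\{0,1\}$ and a uniform direction $\zeta_{r,i}\in\{\pm D^{-1/2}\}^D$. All bits and directions are independent.

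A *cell* is a pair $(j,i)$, where $j$ indexes a decoy and $0\le i<G$. It has weight $\mu_j=m_j/(KG)$, so the cell weights sum to $M$. The cell uses the key $(r,i\bmod G_r)$ of each class $r$. Within a cell, we write $\beta_r$ and $\zeta_r$ for the bit and direction of that key.

For every key of class $r$,

$$\sum_{\text{cells }(j,i)\text{ using the key}}\mu_j\ell^j_r=\frac{\bar\ell_r}{KG_r}\le\frac1{400}.\tag{5}$$

**The raw process.** Consider a cell with decoy $(p,q,u,v)$ and weight $\mu$. Set $(o,\bar u)=(p,u)$ if $\beta_p=1$, and $(o,\bar u)=(q,v)$ otherwise. For every class $r$, put

$$f_r=\mu\bar u_r\mathbf 1\{r\ne o\},\qquad\bar f_r=\mu\big(u_r\mathbf 1\{r\ne p\}+v_r\mathbf 1\{r\ne q\}\big).$$

Then $f_r\le\bar f_r$, and $\bar f_r$ does not depend on the bits. Given the keys, the cell produces points $\xi\in\mathbb R^D$ from independent Poisson processes of two kinds.

- *Host points* have class $o$ and intensity $\mu\bar u_o\,\mathcal N(0,I_D)$.
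- *Guest points* of class $r$ have a shift $z$ drawn with intensity $\bar f_r\sigma_-+f_r\sigma$, and then $\xi\sim\mathcal N(z\zeta_r,I_D)$.

The guest intensity equals $(\bar f_r-f_r)\sigma_-+f_r\sigma_+$, so it is nonnegative. Since $\sigma$ has total mass 1 and $\sum_r\bar f_r\le\mu$, the cell's total intensity is at most $2.5\mu$ and does not depend on the keys.

We bring the overall intensity up to $2n$ with copies of one fixed *dummy point* of class 1. Every point receives an independent label drawn from the column of its class.

Call a host or guest point *regular* if $\|\xi\|\le3\sqrt D$ and, for every $r$,

$$\big|\langle\zeta_r,\xi\rangle-z\,\mathbf 1\{\text{the point is a guest of class }r\}\big|\le\omega,$$

where $z=0$ for hosts. Over the directions and the Gaussian noise, the variable inside the absolute value is sub-Gaussian with variance proxy at most $1+Z^2/D\le2$. A point is therefore irregular with probability at most

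$$\delta=2Qe^{-L/4}+e^{-D/2}.$$

For large $c_1$ we have $2.5M\delta\le0.01$.

**The embedding.** For each $g\in\{1,2,4,\dots,G\}$, reserve $g$ slots of $3D$ coordinates, numbered $(g,0),\dots,(g,g-1)$. Reserve one more coordinate, whose basis vector is the dummy point. By (4), this uses at most $6GD\le d$ coordinates.

To embed a point $\xi$ of cell $(j,i)$, write $(a_p,a_q,\xi)$ in slot $(g,i\bmod g)$ for each $g$, put zeros elsewhere, and normalize. Let $\mathcal D_{\beta,\zeta}$ be obtained from the raw intensity by replacing irregular points with the dummy point, embedding, and dividing by $2n$.

**Proposition 2.** *For all $\beta$ and $\zeta$, the distribution $\mathcal D_{\beta,\zeta}$ with the classes assigned above satisfies Assumption 1.*

*Proof.* Let $w_r$ contain $(10\omega\beta_{r,i}\,a_r,\ 5\omega a_r,\ \zeta_{r,i})$ in slot $(G_r,i)$ for each $i<G_r$, and zeros elsewhere. Give $w_1$ the additional weight $\omega$ on the dummy coordinate.

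Before normalization, the score of class $r$ at a regular point is within $1.15\omega$ of

$$10\omega\beta_p\mathbf 1\{r=p\}+5\omega\mathbf 1\{r=q\}+z\,\mathbf 1\{\text{the point is a guest of class }r\}.$$

Guests have $z\ge14\omega$, so the assigned class maximizes this expression with a gap of at least $4\omega$. Its actual score therefore wins by at least $\omega$. The same holds at the dummy point.

An unnormalized regular point has squared norm at most $11D(1+\log_2G)\le11DL$. Also, $\|W\|_F^2\le127L\sum_rG_r$. After normalizing both, (4) shows that the squared margin is at least

$$\frac1{1397\,DL\sum_rG_r}\ge\frac{K\theta^2}{1397\cdot801\,DL}>\theta^2.\qquad∎$$

Let $P_\beta^N$ be the law of $N$ noisy examples from $\mathcal D_{\beta,\zeta}$, averaged over $\zeta$.

**Proposition 3.** *If $\beta$ and $\beta'$ differ in one bit, then $\mathrm{TV}(P^n_\beta,P^n_{\beta'})\le0.2$.*

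*Proof.* First let the sample size be Poisson with mean $2n$. The sample agrees with the embedded raw process unless an irregular point occurs, which has probability at most $0.01$. We may also reveal the cell of every point, since this can only increase total variation.

Define the *ideal process* by replacing each guest intensity $\bar f_r\sigma_-+f_r\sigma$ with $\bar f_r\sigma_-+f_r\delta_0$, where $\delta_0$ is the unit mass at zero. By Lemma 1, these two measures have the same mass and the same moments up to order $L$.

*The raw and ideal processes are close.* Fix $\beta$ and consider the guests that use one key. By (5), their total intensity is at most 1, so there are more than $L$ of them with probability at most $2^{-L}$. Their number and their cells have the same law in both processes. Conditionally on these, Lemma 2 applies when there are at most $L$ guests.

Guests of distinct keys are independent of each other and of the hosts, and there are at most $Qd$ keys. So the two processes are within $Qd(2^{-L}+2^{-L/2})\le0.01$ in total variation. This holds with the classes revealed, and hence also with the noisy labels.

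*The ideal process hides each bit.* Split the ideal process into two independent parts. The first consists of the dummy points and the guests with intensity $\bar f_r\sigma_-$. Its law does not depend on $\beta$.

The second consists of the hosts and the guests with $z=0$. In each cell, its pairs $(\xi,Y)$ form a Poisson process with intensity $\mu\,\mathcal N(0,I_D)\otimes C\bar u$.

Flipping a bit of class $p$ affects only the cells that use its key and whose decoy has first entry $p$. In these cells it exchanges $Cu$ and $Cv$. By (F1) and (5), the total variation distance is at most $\sqrt{1/400}=0.05$.

The Poisson samples for $\beta$ and $\beta'$ are thus within $0.05+4(0.01)\le0.1$. Their distance equals $\mathbb E\,\mathrm{TV}(P^N_\beta,P^N_{\beta'})$, where $N$ is Poisson with mean $2n$. The distance $\mathrm{TV}(P^N_\beta,P^N_{\beta'})$ is nondecreasing in $N$, and $\mathbb P(N\ge n)\ge1/2$. The claim follows. ∎

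*Proof of Theorem 1.* Draw the keys at random and run any learner on $n$ examples. Fix a cell, and embed a fresh $\xi\sim\mathcal N(0,I_D)$ as a point of that cell. The two values of $\beta_p$ give different host classes. By Proposition 3, the learner's prediction differs from the host class with probability at least $(1-0.2)/2=0.4$.

The fresh point is irregular with probability at most $0.01$, and the host intensity is at least $\mu_j/2$. Summing over cells, the expected risk is at least

$$0.39\cdot\frac M{4n}>\frac M{11n}.$$

Some choice of the keys gives at least this risk, and by Proposition 2 it satisfies Assumption 1. Take $n=\lfloor M/(12\varepsilon)\rfloor$, which is at least $2M$. The expected risk then exceeds $\varepsilon$, and using fewer examples cannot help. ∎

### 3.4 Learning at the Matching Rate

We now prove Theorem 2. For a random ranking of the classes, let $T_A$ be the top class within $A$, and let $T=T_{\mathcal Q}$. Given the ranking, $Y$ has law $c_T$. Let $T'$ be an independent copy of $T$.

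**Proposition 4.** *Suppose that nonempty sets $A_i\subseteq\mathcal Q$ and weights $\gamma_i\ge0$ satisfy, for every random ranking,*

$$\mathbb P(T\ne T')\le\sum_i\gamma_i\,I(T_{A_i};Y).\tag{6}$$

*Then the conclusion of Theorem 2 holds with $B=2\sum_i\gamma_i\,b(A_i)$.*

*Proof.* Fix points $x_1,\dots,x_n$ that admit a labelling with margin $\theta$. For each such labelling, choose a matrix $W$ that realizes it. The scores of $W$ rank the classes at every point, with ties broken by index.

A labelling is determined by the positions and true classes of the Perceptron's mistakes. By (F2), there are at most $(nQ+1)^{2/\theta^2}$ labellings.

The sequence $\mathbf T_A=(T_A(x_j))_{j\le n}$ is determined by the signs of at most $nQ^2/2$ linear forms in $d|A|$ variables. By (F3), it takes at most $(nQ^2+1)^{d|A|}$ values. Under any prior on the labellings, the chain rule now gives

$$\sum_{j=1}^nI\big(T_A(x_j);Y_j\mid Y_{<j}\big)\le I(\mathbf T_A;Y_1,\dots,Y_n)\le2\,b(A)\ln(nQ^2+1).$$

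Predict each $t(x_j)$ by its most probable value given $Y_{<j}$. The conditional error probability is at most $\mathbb P(T\ne T')$ for the posterior ranking at $x_j$. By (6), the expected number of mistakes is at most $B\ln(nQ^2+1)$.

There are finitely many labellings and finitely many deterministic prediction strategies. By the minimax theorem, some randomized strategy achieves this bound for every labelling. Fix one such strategy for each possible set of labellings.

The learner draws $j$ uniformly from $\{1,\dots,n\}$. To classify $x$, it inserts $x$ at position $j$ among $n-1$ training points and returns the strategy's $j$th prediction. The resulting points are independent with law $\mathcal D$. So the expected risk is the expected number of mistakes divided by $n$. ∎

*Proof of Theorem 2(i).* **Choice of the sets.** Separate $\mathcal K$ from the open $\|\cdot\|_*$-ball of radius $1/\Phi$. This gives a vector $\lambda$ such that

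$$\langle\lambda,\ell\rangle\ge1\ \text{ for every load }\ell,\qquad\langle\lambda,x\rangle\le\Phi\|x\|_*\ \text{ for every }x\in\mathbb R^Q.\tag{7}$$

Taking absolute values preserves both properties, so we may assume $\lambda\ge0$.

Construct $x$ by giving mass $d$ to each class in decreasing order of $\lambda_r$, stopping if the total reaches $\theta^{-2}$. Then $\|x\|_*\le1$, and (7) yields

$$\int_0^\infty b(\{r:\lambda_r>s\})\,ds=\langle\lambda,x\rangle\le\Phi.$$

Let $\Lambda_r$ be the least power of two that is at least 1 and at least every $\lambda_{r'}$ with $r'$ in the group of $r$. For $i\ge0$, let $A_i=\{r:\Lambda_r\ge2^i\}$, and discard the empty sets. Each $A_i$ is a union of groups, and $A_0=\mathcal Q$.

For $i\ge1$ we have $b(A_i)\le k\,b(\{r:\lambda_r>2^{i-1}\})$. Comparing with the integral over $(2^{i-2},2^{i-1}]$, and using Proposition 1 for $i=0$, gives

$$\sum_{i\ge0}2^i\,b(A_i)\le2\Phi+4k\Phi\le6k\Phi.$$

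It remains to prove (6) with $\gamma_i=136\cdot2^i$. Fix a random ranking, and write $I_i=I(T_{A_i};Y)$ and $z_r=\mathbb P(T=r)$.

**Errors between groups.** Columns from different groups are at total variation distance at least $1/3$. By (1), $T$ and $T'$ lie in different groups with probability at most $18I_0$. Let $g$ be the most probable group. Then

$$\mathbb P(T\notin g)\le18I_0.\tag{8}$$

If the left side is at least $1/6$, then $1\le108I_0$ and (6) holds. Assume from now on that it is smaller.

**Contamination of the group.** Suppose $g\subseteq A_i$, and let $S=\mathbf 1\{T_{A_i}\in g\}$. The event $T\in g$ implies $S=1$. Therefore

$$\mathbb P(S=1)\ge\tfrac56,\qquad\mathbb P(Y\in g\mid S=1)\ge\tfrac56\cdot\tfrac23,\qquad\mathbb P(Y\in g\mid S=0)\le\tfrac13.$$

The two conditional laws of $Y$ are at total variation distance at least $2/9$. Since $I(S;Y)\le I_i$, inequality (1) gives

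$$\mathbb P(T\in A_i\setminus g)\le\mathbb P(S=0)\le25I_i.$$

Let $2^j$ be the value of $\Lambda$ on $g$, and put $A=A_j$. Each $r\notin A$ has $\Lambda_r=2^i$ for some $i<j$, and then lies in $A_i\setminus g$. Hence

$$\sum_{r\notin A}\Lambda_rz_r\le25\sum_{i<j}2^iI_i.\tag{9}$$

**Errors within the group.** For $p\in g$, let $\alpha_p=\mathbb P(T_A=p)\ge z_p$, and omit the classes with $\alpha_p=0$. Let $u^p$ be the law of $T$ given $T_A=p$. It is supported on $\{p\}\cup(\mathcal Q\setminus A)$, and $Cu^p$ is the corresponding law of $Y$. For distinct $p,q\in g$ we claim that

$$1\le2^jH^2(Cu^p,Cu^q)+2\sum_{r\notin A}\Lambda_r(u^p_r+u^q_r).$$

If $(p,q,u^p,u^q)$ is a decoy, this follows from (7). Otherwise $u^p$ or $u^q$ puts mass more than $1/2$ outside $A$, and the claim holds because $\Lambda_r\ge1$.

Multiply by $\alpha_p\alpha_q$ and sum over ordered pairs. Using (1) and $\sum_p\alpha_pu^p_r\le z_r$, we obtain

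$$\mathbb P(T\ne T',\ T\in g,\ T'\in g)\le2\cdot2^jI_j+4\sum_{r\notin A}\Lambda_rz_r.$$

By (9), the right side is at most $100\sum_i2^iI_i$. By (8), the remaining cases contribute at most $36I_0$. This proves (6), and Proposition 4 applies with $B\le2\cdot136\cdot6k\Phi=1632\,k\Phi$. ∎

*Proof of Theorem 2(ii).* Number the classes so that $\kappa_1\ge\dots\ge\kappa_Q$. Let $A_i=\{p\in\mathcal Q:p<2^{i+1}\}$ for $0\le i\le\log_2Q$. With $z_p$ and $I_i$ as before, write

$$\Gamma=\mathbb P(T\ne T')=2\sum_i\Gamma_i,\qquad\Gamma_i=\sum_{2^i\le p<2^{i+1}}\ \sum_{q<p}z_pz_q.$$

Fix $i$. Let $\alpha_p=\mathbb P(T_{A_i}=p)$, and let $\pi_p$ be the law of $Y$ given this event. For distinct $p,q\in A_i$ with $\alpha_p,\alpha_q>0$,

$$z_p/\alpha_p=\langle\varphi_p,\pi_p-\pi_q\rangle\le\kappa_pH(\pi_p,\pi_q).$$

Over the pairs occurring in $\Gamma_i$, we have $\sum\alpha_pz_q\le\Gamma$. Indeed, $T'\in A_i$ and $T'\ne T_{A_i}$ together imply $T'\ne T$. The Cauchy–Schwarz inequality, the bound $z_q\le\alpha_q$, and (1) then give

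$$\Gamma_i\le\kappa_{2^i}\Big(\sum\alpha_pz_q\Big)^{1/2}\Big(\sum\alpha_p\alpha_qH^2(\pi_p,\pi_q)\Big)^{1/2}\le\kappa_{2^i}\sqrt{\Gamma I_i}.$$

Summing over $i$ and applying Cauchy–Schwarz again, we get

$$\Gamma\le4(1+\log_2Q)\sum_i\kappa_{2^i}^2I_i.$$

Finally, $\sum_i\kappa_{2^i}^2\,b(A_i)\le4d\sum_p\kappa_p^2$ by monotonicity. Proposition 4 completes the proof. ∎

## 4 Worked Examples

Throughout this section, the conditions of Theorem 1 are assumed.

### 4.1 A Single Noisy Class

We verify Example 1 for $\eta\le1/3$ and $\theta^{-2}\ge dQ$, in which case $\|\ell\|_*=\|\ell\|_\infty/d$. Both matrices are 2-dominant, with $\{1,2\}$ as the only nontrivial group. In both, $H^2(c_1,c_2)=\Theta(\eta)$, and all other column distances are $\Theta(1)$.

**Concentrated noise.** Let $c_2=(1-\eta)e_1+\eta e_2$. Take $\lambda_1=\lambda_2=25/\eta$, and $\lambda_r=3$ otherwise. Decoys with $\{p,q\}\ne\{1,2\}$ satisfy $\langle\lambda,\ell\rangle\ge1$ by (2).

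For the other decoys, consider the mixture attached to class 1. If it gives class 2 weight at least $1/4$, then $\ell_2\ge1/4$. If not, label 2 has probability at most $\eta/4$ on one side and at least $\eta/2$ on the other, so $H^2(Cu,Cv)\ge\eta/25$. By (3) and Proposition 1,

$$\Phi=\Theta\big(d(Q+1/\eta)\big).$$

**Diffuse noise.** Let $c_2=(1-\eta)e_1+(\eta/Q)\sum_re_r$. Let $u$ be $c_2$ with its mass at 2 moved to 1. Then $Cu=u$, and every entry of the load of $(1,2,u,e_2)$ is at most $2\eta/Q$. With Proposition 1, this gives

$$\Phi=\Theta(dQ/\eta).$$

The bound $\tilde O(dQ/(h^2\varepsilon))$ obtained from the Natarajan dimension is therefore tight even when only one class is noisy.

### 4.2 The Price of the Condition Number

Let $Q\ge3$, $0<\eta\le1/16$ and $0\le s\le\sqrt\eta$. Let $\nu$ be uniform on $\{3,\dots,Q\}$, and set

$$c_1=\tfrac12(e_1+e_2),\qquad c_2=(1-\eta)\big[(\tfrac12-s)e_1+(\tfrac12+s)e_2\big]+\eta\nu,\qquad c_r=e_r\quad(r\ge3).$$

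For all such $s$, we have $\eta\le H^2(c_1,c_2)\le12\eta$, and the other column distances are $\Theta(1)$.

**Corollary 1.** *This matrix has $\ell_1$ condition number $\kappa=\Theta(1/s)$, with $\kappa=\infty$ when $s=0$. If $\theta^{-2}\ge dQ$, then*

$$n^*=\tilde\Theta\Big(\frac d\varepsilon\Big(Q+\min\Big\{\kappa^2,\frac Q\eta\Big\}\Big)\Big).$$

*If instead $\theta^{-2}\le d$, then $n^*=\tilde\Theta(1/(\theta^2\eta\varepsilon))$, whatever $\kappa$ is.*

*Proof.* The matrix is 2-dominant, so it suffices to compute $\Phi$. For $s>0$, the rows of its inverse are

$$\varphi_2=\frac{e_2-e_1}{2s(1-\eta)},\qquad\varphi_1=e_1+e_2-(1-\eta)\varphi_2,\qquad\varphi_r=e_r-\frac{\eta}{Q-2}\varphi_2\quad(r\ge3).$$

Thus $\kappa=\Theta(1/s)$ and $\sum_p\kappa_p^2=O(Q+s^{-2})$. Proposition 1 gives the upper bound and the term $dQ$ in the first claim, as well as the whole second claim.

For the remaining lower bound, take the decoy $(1,2,(1-\eta)e_1+\eta\nu,e_2)$. Its load is at most $4s^2$ on class 1, zero on class 2, and $\eta/(Q-2)$ on every other class. ∎

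With $\eta=1/Q$, the sample complexity rises from $\tilde\Theta(dQ/\varepsilon)$ to $\tilde\Theta(dQ^2/\varepsilon)$ as $\kappa$ goes from $\sqrt Q$ to $Q$. It then stays at that level, even once $C$ is singular. Over the whole range, no distance between two columns changes by more than a constant factor.

## 5 Conclusion

We have given a lower bound on the sample complexity for every confusion matrix, and a matching upper bound for all $O(1)$-dominant matrices. For these matrices, this settles the statistical side of both questions from [8]. Invertibility is not needed. Still, the cost of inverting $C$ can be unavoidable for every learner, up to the point where the Natarajan bound takes over.

Three limitations remain. We have not optimized the logarithmic factors. For matrices that are dominant only with large groups, our bounds may differ by the factor $k$, and we do not claim that $\Phi$ is the exact answer there. Finally, the learners of Theorem 2 are not computationally efficient, and the statistical query bounds of [4, 6] indicate that efficient learners cannot match them in general.

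## A Moment Matching

*Proof of Lemma 1.* Map $[z_0,z_0(L^2+1)]$ affinely and increasingly onto $[-1,1]$. The point 0 goes to $y_0=-1-2/L^2$. Use as nodes the $L+1$ points of $[-1,1]$ at which the Chebyshev polynomial $T_L$ equals $\pm1$. Give each node the value at $y_0$ of its Lagrange basis polynomial as weight.

Interpolation gives $\int P\,d\sigma=P(0)$ for $\deg P\le L$. The weights alternate in sign, as do the values of $T_L$ at the nodes. Their absolute values therefore sum to

$$|T_L(y_0)|=\cosh\big(L\operatorname{arccosh}(1+2/L^2)\big)\le\cosh2<4.$$

The weights themselves sum to 1, so the negative part has mass at most $3/2$. ∎

*Proof of Lemma 2.* Let $F$ and $F'$ be the densities of the two laws with respect to the standard Gaussian measure on $\mathbb R^{ND}$. For instance,

$$F(\xi_1,\dots,\xi_N)=\mathbb E_{\zeta,z}\prod_i\exp\big(z_i\langle\zeta,\xi_i\rangle-z_i^2/2\big).$$

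Let $\rho=\langle\zeta,\zeta'\rangle$ for two independent directions. Gaussian integration gives

$$\langle F,F'\rangle=\mathbb E\exp\Big(\rho\sum_iz_iz_i'\Big)=\sum_{j\ge0}\frac{\mathbb E\rho^j}{j!}\,\mathbb E\Big(\sum_iz_iz_i'\Big)^j,$$

where the variables $z_i\sim\alpha_i$ and $z_i'\sim\alpha_i'$ are all independent. The same formula holds for $\langle F,F\rangle$ and $\langle F',F'\rangle$, with the corresponding laws.

For $j\le L$, the $j$th term depends only on moments of order at most $L$, so it is the same in all three series. For every $j$, we have $0\le\mathbb E\rho^j\le j!\,D^{-j/2}$. The $j$th term therefore lies between 0 and $(NZ^2/\sqrt D)^j\le2^{-j}$. It follows that

$$\|F-F'\|_2^2\le2\sum_{j>L}2^{-j}=2\cdot2^{-L}.$$

The total variation distance is at most $\frac12\|F-F'\|_2\le2^{-L/2}$. ∎
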